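\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Local boundary feedback for planar strictly hyperbolic systems:\\ the first obstruction occurs at four equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Herty and Thein stabilize symmetric hyperbolic systems by boundary feedback under a linear matrix inequality. We determine how far symmetry can be replaced by strict hyperbolicity, for $n$ equations with constant Jacobians in two space dimensions. Consider a square with non-characteristic walls, and let the inequality hold in the direction along the walls. If $n\le3$, a static local feedback always brings the system to rest in finite time. For every $n\ge4$ we give a system for which no static linear local feedback with Lipschitz gains yields an $L^2$ estimate, even with finitely many arbitrary scalar controls added. This failure occurs on the square and on every bounded $C^2$ domain. For a half-plane with one incoming characteristic and a smooth characteristic curve, we also show that a translation invariant boundary law needs about $n/2$ derivatives in the worst case to exclude growing modes. Our upper and lower bounds on this number differ by one.
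\end{abstract}

\section{Introduction}
Weighted $L^2$ norms are a standard tool for designing boundary feedback for hyperbolic balance laws on an interval, see \cite{BC}. Herty and Thein \cite{HT} carried this method to several space dimensions. They assume that the Jacobians are symmetric and that the gradient of some function $\mu$ solves a linear matrix inequality (LMI). They then prove exponential decay of $\int|w|^2e^\mu\,dx$ under a family of feedback laws for the incoming characteristics. Subsequent work treats systems with relaxation \cite{YY,HT2}, exact controllability under the same LMI \cite{LLWY}, and quasilinear systems \cite{Y}. All of these results need a symmetrizer.

In \cite{HT} symmetry is described as a fundamental assumption, and strict hyperbolicity is named as the other route to well-posedness. In the plane, there is some reason to expect that the two are interchangeable. Strictly hyperbolic systems of two equations are symmetrizable \cite{St}. This fails for three equations \cite{Lax}, but by the theorem of Helton and Vinnikov \cite{HV} every planar hyperbolic system has the characteristic polynomial of a symmetric one. Moreover, the feasibility of the LMI depends only on that polynomial. We show that the expectation is correct for up to three equations and false from four on.

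The difficulty lies at the boundary. By the work of Hersh \cite{He}, Kreiss \cite{Kr} and Rauch \cite{Ra}, a \emph{given} boundary condition for a strictly hyperbolic system can be tested by normal modes. Natural conditions can fail the test, see for instance \cite{CS}, and the generic types of failure are classified in \cite{BRSZ}. Feedback design asks whether \emph{some} boundary matrix passes it. For symmetrizable systems one always does, and the existence of one good matrix is the key hypothesis in \cite{GMWZ}. To our knowledge, this question had not been settled for planar strictly hyperbolic systems. We prove the following for constant Jacobians and non-characteristic walls.
\begin{itemize}
\item For $n\le3$ a boundary matrix satisfying Kreiss' condition always exists. If the LMI holds along the walls, it gives finite time stabilization on the square. In general the gain has to be nonzero.
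\item For each $n\ge4$ there is a system that satisfies the LMI and has no such matrix. No static linear local feedback with Lipschitz gains gives an $L^2$ estimate for it, and neither do the spatially uniform controls of \cite{HT}.
\item Suppose that one characteristic is incoming and the characteristic curve is smooth. Then the order that a translation invariant law on the half-plane needs in the worst case to exclude growing modes is $\lfloor(n-5)/2\rfloor$ or $\lfloor(n-3)/2\rfloor$, for $n\ge5$.
\end{itemize}

We use the classical correspondence between matrix pencils and line bundles on plane curves \cite{Di,Vi,Be}. Excluding all gains at once by compactness is an idea familiar from finite-dimensional output feedback; see \cite{SOF} for a recent use.

Section~\ref{sec:main} states the results, and Sections~\ref{sec:p1} and~\ref{sec:p2} prove them. Section~\ref{sec:app} treats a non-symmetric variant of the barotropic Euler equations.

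\section{Stabilization of Planar Strictly Hyperbolic Balance Laws}\label{sec:main}
We study
\begin{equation}\label{sys}
\partial_tw+A_1\partial_1w+A_2\partial_2w+B(x)w=0\quad\text{in }\Omega\subset\R^2,\qquad w(0)=w_0 .
\end{equation}
Here $A_1,A_2$ are constant real $n\times n$ matrices, and $B$ is real, bounded and measurable. The pencil matrix and the characteristic polynomial are
\[
A^*(\eta,\xi)=\eta A_1+\xi A_2,\qquad P(\eta,\xi,\omega)=\det\big(\omega I-A^*(\eta,\xi)\big).
\]
The characteristic curve is $X=\{P=0\}\subset\PP^2(\C)$. We use three assumptions.
\begin{itemize}
\item[(H1)] $A^*(\eta,\xi)$ has $n$ distinct real eigenvalues for all real $(\eta,\xi)\ne0$.
\item[(H2)] $A_2$ is invertible. The number of its positive eigenvalues is denoted by $p$.
\item[(H3)] The smallest eigenvalue $\lambda_0$ of $A_1$ is positive.
\end{itemize}
They depend only on $P$. In a basis that diagonalizes $A_1$, (H3) is the LMI
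\[
C\,I+\partial_1\mu\,A_1+\partial_2\mu\,A_2\le0,\qquad C>0,
\]
of \cite{HT}, with the Lyapunov potential $\mu=-Cx_1/\lambda_0$.

On the half-plane $x_2>0$ there are $p$ incoming characteristics. For $B=0$, the function $e^{i(\eta x_1+\xi x_2-\omega t)}r$ solves the equation exactly when $Gr=\xi r$, where
\[
G(\omega,\eta)=A_2^{-1}(\omega I-\eta A_1).
\]
For $\eta\in\R$ and $\Im\omega>0$ the matrix $G$ has no real eigenvalue. Its spectral subspace $E(\omega,\eta)$ for $\Im\xi>0$ has dimension $p$ \cite{He}. A $p\times n$ matrix $M$ is called a \emph{Kreiss matrix} if it satisfies the uniform Kreiss--Lopatinskii condition: for some $c>0$,
\begin{equation}\label{ukl}
|Mr|\ge c|r|\qquad\text{for all }r\in E(\omega,\eta),\ \eta\in\R,\ \Im\omega>0 .
\end{equation}

A \emph{lower wall} of $\Omega$ is a short open arc $\Gamma\subset\partial\Omega$ around a point, taken as the origin, near which $\Omega=\{x_2>h(x_1)\}$ with $h\in C^2$ and $h(0)=h'(0)=0$. The square $(0,1)^2$ has a lower wall. So does every bounded $C^2$ domain, at its lowest point. On $\Gamma$ we consider the laws
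\begin{equation}\label{law}
M(x)\,w(t,x)=\sum_{j=1}^Ju_j(t)\,b_j(x),
\end{equation}
where $M$ is a Lipschitz field of real $p\times n$ matrices of rank $p$, and $b_j\in L^2(\Gamma)^p$. In terms of incoming and outgoing characteristic variables $q_-$ and $q_+$, this contains every law $q_-=K(x)q_+$ with Lipschitz $K$. The signals $u_j$ are arbitrary, so it also contains the nonlinear, nonlocal feedback laws of \cite[Remark 3.3 (i), (iii)]{HT}.

For a row vector field $\phi$ put $\mathcal A\phi=\partial_1\phi\,A_1+\partial_2\phi\,A_2-\phi B$. Let $\mathbf n$ be the outer normal.

\begin{defi}
A \emph{test function} is a Lipschitz complex row vector field $\phi$ on $\overline\Omega$ that vanishes near $\partial\Omega\setminus\Gamma$ and satisfies $\phi A^*(\mathbf n)=\ell M$ on $\Gamma$ for some row $\ell(x)$. We call $w\in L^\infty(0,T;L^2(\Omega))$ a \emph{weak solution} of \eqref{sys}, \eqref{law} if there are $u_j\in L^1(0,T)$ such that
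\begin{equation}\label{weak}
\int_\Omega\phi\,w(t)=\int_\Omega\phi\,w_0+\int_0^t\Big(\int_\Omega(\mathcal A\phi)\,w-\sum_ju_j\int_\Gamma\ell\,b_j\Big)\,ds
\end{equation}
for every test function and almost every $t$.
\end{defi}

Every $H^1$ solution is a weak solution. Nothing is required on $\partial\Omega\setminus\Gamma$, so any control may act there.

\begin{thm}\label{thm:main}
\textup{(i)} Let $n\le3$ and assume \textup{(H1)} and \textup{(H2)}. Then a real Kreiss matrix exists. If \textup{(H3)} also holds and $\Omega=(0,1)^2$, there are constant real matrices $M_0,M_1$ with the following property. For every $B$ and every $w_0\in L^2(\Omega)$, problem \eqref{sys} with
\begin{equation}\label{loop}
w=0\ \text{ on }x_1=0,\qquad M_0w=0\ \text{ on }x_2=0,\qquad M_1w=0\ \text{ on }x_2=1
\end{equation}
has a unique solution in $C([0,\infty);L^2(\Omega))$. It satisfies $\|w(t)\|\le C\|w_0\|$ with $C$ independent of $t$ and $w_0$, and it vanishes for $t\ge1/\lambda_0$.

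\textup{(ii)} For every $n\ge4$ there are $A_1,A_2$ that satisfy \textup{(H1)--(H3)} and have no Kreiss matrix, real or complex. For these matrices, every $B$, every bounded domain with a lower wall and every law \eqref{law}, the following hold.
\begin{itemize}
\item[\textup{(a)}] The data $w_0$ that have a weak solution for some $T>0$ form a meagre subset of $L^2(\Omega)$.
\item[\textup{(b)}] There are no $C,T>0$ such that every $w_0\in C_c^\infty(\Omega)$ has a weak solution with $\|w(t)\|\le C\|w_0\|$ on $(0,T)$.
\end{itemize}
\end{thm}

Unmarked norms are $L^2$ norms. The wall conditions in \eqref{loop} have the feedback form $q_-=Kq_+$, as one sees by taking $\eta=0$ in \eqref{ukl}. For $n=4$ the system in (ii) is
\begin{equation}\label{ex}
A_1=\begin{pmatrix}3&3/N&0&-2\\3N&3&-2&0\\0&1&3&0\\1&0&0&3\end{pmatrix},\qquad
A_2=\begin{pmatrix}3&0&-2&0\\0&-3&0&2\\1&0&0&0\\0&-1&0&0\end{pmatrix},
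\end{equation}
with any sufficiently large $N$. It describes two isotropic waves of speeds $1$ and $2$ carried by a stream of speed $3$.

One may try to repair such a system by using derivatives in the boundary law. We study this on the half-plane $x_2>0$ with $B=0$ and $p=1$. A \emph{law of order $k$} is a condition
\[
m_\eta(-i\partial_2,i\partial_t)\,\widehat w(t,\eta,x_2)\big|_{x_2=0}=0,\qquad\eta\in\R .
\]
The hat denotes the Fourier transform in $x_1$, and $m_\eta(\xi,\omega)$ is a row of complex polynomials of degree at most $k$. The dependence on $\eta$ is arbitrary, so the law may be nonlocal along the wall. A \emph{growing mode} is a nonzero solution $e^{i(\eta x_1+\xi x_2-\omega t)}r$ of the equation and the law with $\eta\in\R$, $\Im\xi>0$ and $\Im\omega>0$.

\begin{thm}\label{thm:order}
Let $P$ be a real form of degree $n\ge4$ with $P(0,0,1)=1$. Assume that its roots in $\omega$ satisfy \textup{(H1)} and \textup{(H2)} with $p=1$, and that $X$ is smooth. Let $k\ge0$.
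\begin{itemize}
\item[\textup{(i)}] If $n\ge2k+7$ or $(n,k)=(6,0)$, there are a real system with characteristic polynomial $P$ and a number $c>0$ such that every law of order $k$ has, for every $\eta\ne0$, a growing mode with $\Im\omega\ge c|\eta|$.
\item[\textup{(ii)}] If $n\le2k+4$, every real system with characteristic polynomial $P$ has a law of order $k$ without growing modes.
\end{itemize}
\end{thm}

Such forms exist in every degree, also with (H3). Take $A_1$ symmetric, positive definite and tridiagonal with nonzero off-diagonal entries. Take $A_2$ diagonal with distinct nonzero entries, exactly one of them positive. Then perturb $P$ slightly to make $X$ smooth.

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}
Part (i) is proved in the first two subsections and part (ii) in the last two.

\subsection{Choosing the Boundary Matrix}\label{sec:choose}
At a real point of $X$ we have $P_\omega\neq0$ by (H1), and $v=-P_\xi/P_\omega$ is the normal group velocity. Define the set of outgoing real points and the set of unstable points by
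\[
O=\{z\in X(\R):v(z)<0\},\qquad D=\{[\eta:\xi:\omega]\in X:\ \eta\in\R,\ \Im\xi>0,\ \Im\omega>0\}.
\]

\begin{lem}\label{lem:roots}
Assume \textup{(H1)}, \textup{(H2)}, $n\ge2$ and $p=1$.
\begin{itemize}
\item[\textup{(a)}] $\overline D\cap O=\emptyset$.
\item[\textup{(b)}] For all but finitely many real $\omega$, the polynomial $P(1,\cdot,\omega)$ has $n$ simple roots. Either all are real and exactly one gives a point outside $O$, or exactly $n-2$ are real and they all give points of $O$. The second case occurs on some interval of $\omega$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $z=(\eta,\xi,\omega)$ be a limit of unit vectors as in the definition of $D$, and suppose $[z]\in O$. If $z$ is real, then near $z$ the cone $P=0$ is a real analytic graph $\xi=g(\eta,\omega)$ with $g_\omega=1/v<0$. So $\eta\in\R$ and $\Im\omega>0$ force $\Im\xi<0$ nearby, a contradiction. Otherwise $z$ is a non-real multiple of a real vector. Then $\eta=0$ and $\Im\xi>0$. Euler's identity gives $\omega=v\xi$, so $\Im\omega<0$, again a contradiction.

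(b) The form $P$ has no repeated factor by (H1), and it has degree $n$ in $\xi$ by (H2). This gives the first claim. When $\omega$ moves into the upper half-plane, exactly one root has $\Im\xi>0$, and a simple real root moves with $d\xi/d\omega=1/v$. This gives the alternative.

The largest eigenvalue of $A^*(1,\xi)$ tends to $+\infty$ as $|\xi|\to\infty$, so it attains a minimum at some $\xi_*$. For $\omega$ slightly below this minimum there is a root near $\xi_*$. It cannot be real, because the largest eigenvalue is simple.
\end{proof}

\begin{prop}\label{prop:kreiss}
If $n\le3$ and \textup{(H1)}, \textup{(H2)} hold, there is a real Kreiss matrix.
\end{prop}

\begin{proof}
The cases $p=0$ and $p=n$ are trivial. The space $E(\omega,\eta)$ of the system $(-A_1^T,-A_2^T)$ is the annihilator of the space $A_2E(\omega,-\eta)$ of the original system. Condition \eqref{ukl} says that $\ker M$ is uniformly transversal to these spaces, and transversality passes to annihilators. So $p$ may be replaced by $n-p$, and we assume $p=1$.

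For $z\in D$ the space $E$ is the line $\ker(\omega I-A^*)$. By Lemma~\ref{lem:roots}(a) and compactness, it suffices to extend this line continuously to a map $r$ on a component of $X$ containing $D$, and to find a real row $M$ such that $Mr$ vanishes only on $O$.

\emph{Case 1: $X$ is a smooth cubic.} The adjugate of $\omega I-A^*$ has rank one on $X$, since its vanishing would give $dP=0$. Its columns and rows define maps $r,l:X\to\PP^2$ with $r^*\mathcal O(1)\otimes l^*\mathcal O(1)=\mathcal O_X(2)$. So the degrees of these two line bundles add up to $6$. Each has three independent sections, because the right and the left eigenvectors of $A_2$ form bases. As $X$ has genus one, both degrees equal $3$, and the sections of $r^*\mathcal O(1)$ are exactly the $Mr$.

Give $X$ its group law with a real origin. By Abel's theorem there is $z_*\in X$ such that three points are the zeros of some $Mr$ if and only if their sum is $z_*$. Taking $M$ real shows that $z_*\in X(\R)$.

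The group $X(\R)$ is compact, and $|d\omega/P_\xi|$ in the chart $\eta=1$ is a Haar measure on it. If $P(1,\cdot,\omega)$ has three simple real roots $\xi_j$, then
\[
\sum_{j=1}^3\frac1{P_\xi(1,\xi_j,\omega)}=0 .
\]
Hence the density at the root outside $O$ is at most the sum of the densities at the two roots in $O$. If only one root is real, it lies in $O$, and this happens on an interval. Integration in $\omega$ shows that $O$ carries more than half of the Haar measure.

Fix $z_1\in O$. The sets $O$ and $z_*-z_1-O$ must meet, so $z_1+z_2+z_3=z_*$ for some $z_2,z_3\in O$. Let $Mr$ have these three zeros. Then $\overline Mr$ has the same zeros, so $M$ is a multiple of a real row.

\emph{Case 2: $n=2$, or $X$ is a singular cubic.} Singular points are non-real and come in conjugate pairs, while an irreducible cubic has at most one. So a singular cubic contains a real line $\omega=a\eta+b\xi$. This eigenvalue is odd in $(\eta,\xi)$, so it is the middle one, and $b<0$. A limit of vectors defining $D$ can lie on this line only if it is real, and then it belongs to $O$. Hence the line misses $\overline D$. For $n=2$ and $n=3$ alike, $\overline D$ therefore lies on a conic $Y\subset X$. This conic is smooth by (H1). It meets $O$ at the point given by the smallest eigenvalue of $A_2$.

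Parametrize $Y$ by real binary quadratic forms. On $Y$ the adjugate is a scalar form times $r\,l$, where $r$ and $l$ are vectors of real binary forms, each without common zeros. Thus $\deg r+\deg l\le2(n-1)$. At the two points of $Y$ above a real $(\eta,\xi)$ the values of $r$ are independent eigenvectors, and the same is true for $l$. For $n=2$ this gives $\deg r=1$.

Let $n=3$. If the values of $r$ span a plane, that plane is invariant under $A_1$ and $A_2$, and $\deg r=1$ by the case $n=2$. If the values of $r$ and those of $l$ both span $\C^3$, then $\deg r=\deg l=2$. In all cases so far the components of $r$ span all forms of degree $\deg r$. We choose $Mr$ to be a power of a real linear form that vanishes at a point of $O$.

It remains that $n=3$ and the values of $l$ span a plane. Let the rows of $Q$ be a real basis of this plane. Then $QA_j=A_j'Q$ for a $2\times2$ system with curve $Y$. The kernel of $Q$ is a common eigenvector belonging to the line, so $Qr\neq0$ on $\overline D$. If $M'$ is the row constructed for the $2\times2$ system, then $M'Qr$ does not vanish on $\overline D$. So $M=M'Q$ is a Kreiss matrix.
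\end{proof}

\subsection{The Closed Loop on the Square}
Let $M_0$ and $M_1$ be real Kreiss matrices for $(A_1,A_2)$ and $(A_1,-A_2)$. Extend $B$ by zero to the strip $\R\times(0,1)$. Let $L$ be the operator in \eqref{sys}, acting on those $z\in L^2(\R_t\times\R\times(0,1))$ with $Lz\in L^2$ and $M_jz=0$ at $x_2=j$. We use the theorems of Kreiss and Rauch \cite{Kr,Ra}, see also \cite[Chapters 4 and 9]{BS}, in the following form.
\begin{quote}
For large $\gamma$ the operator $L+\gamma$ is invertible and $\|(L+\gamma)^{-1}\|\le C/\gamma$. For $L^2$ data, the initial value problem in the strip has a unique solution in $C([0,\infty);L^2)$, and $\|w(t)\|\le Ce^{Ct}\|w_0\|$.
\end{quote}
The strip reduces to two half-planes by a partition of unity in $x_2$, and $B$ is a bounded perturbation. We need to know that the walls carry no signal upstream. This is an instance of the finite speed of propagation proved by M\'etivier \cite{Me}. In the plane there is a short argument, which we include.

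Let $\mathcal C$ be the convex cone of all $\theta=(a,b)$ for which $aI+bA_1$ has only positive eigenvalues. Put $y=(t,x_1)$. For $\theta\in\mathcal C$ the system is strictly hyperbolic in the time variable $\theta\cdot y$ \cite{Ga}. The corresponding frequencies lie in the tube
\[
\mathcal T=\{(\omega,\eta)\in\C^2:\Im(\omega,-\eta)\in\mathcal C\}.
\]
On $\mathcal T$ the matrix $G$ has no real eigenvalue, so $E$ is defined and continuous there. A complex line through $0$ meets $\mathcal T$ in a convex set, on which $E$ is constant by homogeneity. If $\omega/\eta\notin\R$, this set contains a point with $\eta=\pm1$ and $\Im\omega>0$. By density, \eqref{ukl} holds on all of $\mathcal T$.

The quoted theorem therefore applies in each time variable $\theta\cdot y$. For
\[
L_\theta=e^{-\theta\cdot y}Le^{\theta\cdot y}=L+aI+bA_1
\]
it gives $\|L_{\gamma\theta}^{-1}\|\le C/\gamma$ when $\gamma\ge\gamma_0$. Fix $0<c<\lambda_0$, and let $S\subset\mathcal C$ be the segment from $(1,0)$ to $(-c,1)$. By Neumann series and compactness, $C$ and $\gamma_0$ can be chosen uniformly for $\theta\in S$.

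Let $f\in L^2$ have compact support. The function $e^{\theta\cdot y}L_\theta^{-1}e^{-\theta\cdot y}f\in L^2_{\rm loc}$ is holomorphic in complex $\theta$ and unchanged by imaginary shifts of $\theta$. So it is the same function $\mathcal Sf$ for all parameters $\gamma\theta$ with $\theta\in S$ and $\gamma\ge\gamma_0$. Letting $\gamma\to\infty$ in the estimate gives, for $\theta\in S$ and $s\in\R$,
\begin{equation}\label{supp}
f=0\text{ on }\{\theta\cdot y<s\}\quad\Longrightarrow\quad\mathcal Sf=0\text{ on }\{\theta\cdot y<s\}.
\end{equation}

Now let $w$ be the solution in the strip with datum $w_0\in C_c^\infty(\Omega)$. Take a cutoff $\chi$ with $\chi(0)=1$ and small support. Then $\mathbf 1_{t>0}(w-\chi(t)w_0)=\mathcal Sf$, where $f$ has compact support in $\{x_1>ct\}$. By \eqref{supp}, $w$ vanishes for $x_1<ct$. By density, and as $c\uparrow\lambda_0$, it vanishes for $x_1<\lambda_0t$ whenever $w_0\in L^2(\Omega)$. Its restriction to $\Omega$ solves \eqref{loop} and has the stated bounds. Here the inflow condition means that the extension by zero to $x_1<0$ satisfies the equation and the wall conditions.

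For uniqueness, let $w$ solve \eqref{loop} with $w_0=0$. Extend it by zero, and cut it off smoothly near $t=T$ and near $x_1=1$. The result is $\mathcal Sf_1+\mathcal Sf_2$, with $f_1$ supported in $t\ge T-\varepsilon$ and $f_2$ in $x_1\ge1-\varepsilon$. The segment $S$ contains $(1,0)$ and a positive multiple of $(0,1)$. So \eqref{supp} gives $w=0$ for $t<T-\varepsilon$ and $x_1<1-\varepsilon$. This proves (i). \qed

\subsection{Systems Without a Kreiss Matrix}\label{sec:ex}
Consider \eqref{ex}. By Appendix~\ref{app}, the pencil has the eigenvalues
\[
3\eta\pm\sqrt{\eta^2+\xi^2},\qquad3\eta\pm2\sqrt{\eta^2+\xi^2}.
\]
So (H1)--(H3) hold with $p=2$, and $P$ does not depend on $N$. Put $s_1=1$ and $s_2=\frac12$. For complex $|\eta|\le\frac14$ let $\xi_j(\eta)=(s_j^2-\eta^2)^{1/2}$ with $\xi_j(0)=s_j$, and
\begin{equation}\label{rj}
r_j(\eta)=\big(s_j+\xi_j,\ \ N\eta,\ \ \xi_j(s_j+\xi_j)+N\eta^2,\ \ \eta(s_j+\xi_j-N\xi_j)\big)^T .
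\end{equation}
Then $G(1+3\eta,\eta)\,r_j=\xi_jr_j$, again by Appendix~\ref{app}.

\begin{lem}\label{lem:zero}
Let $0<\rho\le\frac14$. If $N$ is large enough, then for every complex $2\times4$ matrix $M$ the function $\Delta(\eta)=\det(Mr_1(\eta),Mr_2(\eta))$ has a zero with $|\eta|<\rho$.
\end{lem}

\begin{proof}
By the Cauchy--Binet formula, $\Delta=\sum_{a<b}\beta_{ab}\pi_{ab}$, where $\beta_{ab}$ and $\pi_{ab}(\eta)$ are the $2\times2$ minors of $M$ and of $(r_1,r_2)$. For all $M$ and $N$, the function $\Delta$ lies in one finite-dimensional space, spanned by the monomials of degree at most four in $\eta,\xi_1,\xi_2$. We give this space the maximum norm on $|\eta|\le\rho$.

The first and third entries of $r_j$ are even in $\eta$, and the other two are odd. So the even part of $\Delta$ is $\beta_{13}\pi_{13}+\beta_{24}\pi_{24}$. With $\delta=\xi_1-\xi_2$,
\[
\pi_{13}=N\eta^2\big(\delta+\tfrac12\big)-(1+\xi_1)\big(\tfrac12+\xi_2\big)\delta,\qquad
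\pi_{24}=N\eta^2\big((N-1)\delta-\tfrac12\big).
\]
In particular $\Delta(0)=-\beta_{13}$. As $N\to\infty$, the functions $\pi_{13}/N$ and $\pi_{24}/N^2$ converge to $\eta^2(\delta+\frac12)$ and $\eta^2\delta$. These limits are linearly independent because $\delta$ is not constant. Passing to the even part does not increase the norm. Hence, for large $N$,
\[
\|\Delta\|_\infty\ge cN|\beta_{13}|=cN|\Delta(0)|,
\]
with $c>0$ independent of $M$ and $N$.

Suppose that along a sequence $N\to\infty$ some $\Delta$ has no zero in $|\eta|<\rho$. A subsequence of $\Delta/\|\Delta\|_\infty$ converges to a nonzero holomorphic function that vanishes at $0$. This contradicts Hurwitz's theorem.
\end{proof}

For $n>4$ we take the direct sum of \eqref{ex} with the symmetric pencil
\[
3\eta I+\tfrac1n\big(\eta H-\xi\operatorname{diag}(1,\dots,n-4)\big),
\]
where $H$ has ones next to the diagonal and zeros elsewhere. Its eigenvalues are simple and differ from $3\eta$ by less than $\sqrt{\eta^2+\xi^2}$. So (H1)--(H3) still hold with $p=2$. We extend $r_1,r_2$ by zeros.

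Call $(\omega,\eta)$ \emph{regular} if $\eta\in\R$ and either $\Im\omega>0$, or $\omega\in\R$ and $G(\omega,\eta)$ has $n$ distinct real eigenvalues. In the second case the eigenprojectors are analytic nearby, and we set $E(\omega,\eta)=\lim_{\gamma\downarrow0}E(\omega+i\gamma,\eta)$.

Since $G(1,0)=A_2^{-1}$, we can fix $\rho$, independently of $N$, such that $(1+3\eta,\eta)$ is regular for real $|\eta|<\rho$. Then we fix $N$ as in Lemma~\ref{lem:zero}. We claim:
\begin{equation}\label{fail}
\text{every $2\times n$ matrix $M$ fails to be injective on $E$ at some regular frequency.}
\end{equation}
Apply the lemma to the first four columns of $M$, and let $\eta_0$ be the zero it gives. It suffices to show that $r_1(\eta_0)$ and $r_2(\eta_0)$ span $E$ at a regular frequency.

If $\eta_0$ is real, take $(1+3\eta_0,\eta_0)$. The eigenvalues $(s_j^2(\omega-3\eta)^2-\eta^2)^{1/2}$ increase with $\omega$ there, so they belong to $E$.

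If $\eta_0$ is not real, choose $\sigma=\pm\overline{\eta_0}$ with $\Im\sigma>0$. For $0\le\vartheta\le1$ the frequency $\sigma(1+3\vartheta\eta_0,\vartheta\eta_0)$ has real $\eta$ and $\Im\omega>0$. So the eigenvalues $\sigma\xi_j(\vartheta\eta_0)$ of $G$ are never real. They lie in the upper half-plane for $\vartheta=0$, hence also for $\vartheta=1$. This proves \eqref{fail}. In particular there is no Kreiss matrix.

\subsection{From Normal Modes to Bounded Domains}
By \eqref{fail}, the next proposition completes the proof of Theorem~\ref{thm:main}. It is a dual form of the usual necessity argument for the Lopatinskii condition, arranged so that it also covers the signals $u_j$.

\begin{prop}\label{prop:ill}
Assume \textup{(H1)} and \textup{(H2)}, and consider \eqref{law} on a lower wall. If $M(0)$ is not injective on $E$ at some regular frequency, then statements \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:main} hold.
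\end{prop}

\begin{proof}
\emph{Step 1: the half-plane.} We show that for each $\varepsilon>0$ there are $\tau$ with $\Re\tau>0$ and a nonzero row $\psi\in C_c^\infty(\{x_2\ge0\})$ such that $\psi A_2$ lies in the row space of $M(0)$ at $x_2=0$, and
\begin{equation}\label{quasi}
\|\partial_1\psi\,A_1+\partial_2\psi\,A_2-\tau\psi\|\le\varepsilon\,\Re\tau\,\|\psi\| .
\end{equation}
By assumption, some nonzero row $m$ in the row space of $M(0)$ annihilates $E$ at a regular frequency $(\omega_0,\eta)$. For $\Im\omega>0$ let $\Pi$ be the spectral projector of $G(\omega,\eta)$ with kernel $E$. Put
\[
y(x_2)=m\Pi e^{-iGx_2}+m(I-\Pi)e^{-x_2},\qquad\psi_0=e^{-i\eta x_1}y(x_2)A_2^{-1},\qquad\tau=-i\omega .
\]
Then $y$ decays exponentially, $y(0)=m$, and
\[
\partial_1\psi_0A_1+\partial_2\psi_0A_2-\tau\psi_0=e^{-i\eta x_1}(y'+iyG)=e^{-i\eta x_1}m(I-\Pi)(iG-I)e^{-x_2}.
\]
If $\Im\omega_0>0$, take $\omega=\omega_0$. The right side then vanishes.

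If $\omega_0$ is real, take $\omega=\omega_0+i\gamma$ with $\gamma$ small. Then $m(I-\Pi)=O(\gamma)$. The matrix $G$ is uniformly diagonalizable, and its eigenvalues have imaginary parts $O(\gamma)$. So $e^{iGx_2}$ is uniformly bounded for $0\le x_2\le1/\gamma$, which gives $\|y\|\ge c\gamma^{-1/2}$. Therefore $\|y'+iyG\|\le C\gamma^{1/2}\Re\tau\,\|y\|$.

In both cases $\psi=\chi(x_1/R)\chi(x_2/R)\psi_0$ satisfies \eqref{quasi}, for a cutoff with $\chi(0)=1$ and large $R$. By translation in $x_1$ we obtain $J+1$ such functions with disjoint supports. Every element of their span satisfies \eqref{quasi}.

\emph{Step 2: the domain.} Let $M^+$ be a right inverse of $M(0)$. Define the Lipschitz matrix function
\[
V(x_1)=A_2\big(I+M^+(M(x_1)-M(0))\big)\big(A_2-h'(x_1)A_1\big)^{-1},\qquad V(0)=I .
\]
For $\psi$ in the above span and large $\Lambda$, put
\[
\phi(x)=\psi\big(\Lambda x_1,\Lambda(x_2-h(x_1))\big)V(x_1).
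\]
On $\Gamma$ the row $\phi\,(A_2-h'A_1)$ lies in the row space of $M(x_1)$, so $\phi$ is a test function. On its support $V-I$ and $h'$ are $O(1/\Lambda)$. Hence
\[
\|\mathcal A\phi-\Lambda\tau\phi\|\le(\varepsilon\Lambda\Re\tau+C)\|\phi\|,
\]
with $C$ independent of $\Lambda$ and of the element $\psi$. The $J$ conditions $\int_\Gamma\ell\,b_j=0$ are linear in $\psi$, so they have a nonzero solution.

Choosing first $\varepsilon$ and then $\Lambda$, we obtain for each $\nu\in\mathbb N$ a test function $\phi_\nu$ that satisfies these conditions and a number $\tau_\nu$ with
\[
\|\phi_\nu\|=1,\qquad\Re\tau_\nu\ge\nu,\qquad\|\mathcal A\phi_\nu-\tau_\nu\phi_\nu\|\le\nu^{-1}\Re\tau_\nu .
\]

\emph{Step 3: duality.} Let $w$ be a weak solution on $(0,T)$ with $\|w(t)\|\le W$. Let $F(t)$ be the right side of \eqref{weak} for $\phi_\nu$. The signals $u_j$ drop out, so $|F|\le W$ and $|F'-\tau_\nu F|\le\nu^{-1}W\Re\tau_\nu$. Integrating $(e^{-\tau_\nu t}F)'$ over $(0,T)$ gives
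\[
\nu\Big|\int_\Omega\phi_\nu w_0\Big|\le(\nu e^{-\nu T}+1)W\le(1+T^{-1})W .
\]
On real $L^2(\Omega)$, the functionals $w_0\mapsto\nu\int\phi_\nu w_0$ have norm at least $\nu/\sqrt2$. The Banach--Steinhaus theorem gives (a), and the density of $C_c^\infty(\Omega)$ gives (b).
\end{proof}

\begin{rem}
The systems in (ii) do not trap waves. For $B=0$, the solution in the whole plane with compactly supported data moves downstream with speed at least $1$, so it leaves $\Omega$ in finite time. Theorem~\ref{thm:main}(ii) concerns the laws \eqref{law}. It does not exclude general nonlocal laws of infinite rank, such as transparent boundary conditions, and it does not treat nonlinear pointwise laws.
\end{rem}

\section{Proof of Theorem \ref{thm:order}}\label{sec:p2}
Since $p=1$, for $\Im\omega>0$ the polynomial $P(1,\cdot,\omega)$ has exactly one root $\xi(\omega)$ with positive imaginary part, and this root is simple. So
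\[
D_+=\{[1:\xi(\omega):\omega]:\Im\omega>0\}\subset X
\]
is biholomorphic to a disc. Growing modes with $\eta>0$ correspond to points of $D_+$. Those with $\eta<0$ are reduced to this case by complex conjugation. The curve $X$ is irreducible because it is smooth.

\subsection{The Lower Bound}
The hypothesis of (i) implies
\begin{equation}\label{count}
(k+3)n-3\le n(n-1)/2 .
\end{equation}

\emph{Step 1: systems from point sets.} This step is a version of the construction of Dixon \cite{Di}. Call a set $Z\subset X(\R)$ of $n(n-1)/2$ points \emph{general} if no nonzero form of degree $n-2$ vanishes on it. Forms of degree at least $n-2$ then take arbitrary values on $Z$. Let $I_d$ be the space of real forms of degree $d$ that vanish on $Z$. Then $\dim I_{n-1}=n$ and $\dim I_n=2n+1$. The map
\[
I_{n-1}\times I_{n-1}\times\R\to I_n,\qquad(g_1,g_2,c)\mapsto\eta g_1+\xi g_2+cP,
\]
is injective. Indeed, for an element of the kernel, evaluation at $(0,0,1)$ gives $c=0$. Then $g_1=\xi q$ and $g_2=-\eta q$, where $q$ has degree $n-2$ and vanishes on $Z$. So $q=0$.

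By dimension the map is bijective. If the column $f$ consists of a basis of $I_{n-1}$, there are therefore real matrices $A_1,A_2$ with
\[
(\omega I-\eta A_1-\xi A_2)f=0\quad\text{on }X .
\]
Moreover, $f(z)\ne0$ for $z\notin Z$. To see this, take a linear form $\alpha$ with $\alpha(z)\ne0$, and a complex linear form $\alpha'$ that vanishes at $z$ and nowhere on $Z$. Choose $q$ of degree $n-2$ with $\alpha'q=\alpha^{n-1}$ on $Z$. Then $\alpha^{n-1}-\alpha'q$ vanishes on $Z$ and not at $z$. It follows that the characteristic polynomial of $(A_1,A_2)$ vanishes on $X$, so it equals $P$.

\emph{Step 2: a special point set.} By Lemma~\ref{lem:roots}(b), there is a real $\omega_*$ such that $P(1,\cdot,\omega_*)$ has $n-2$ simple real roots and one non-real pair. For small $\varepsilon>0$, the line $\alpha_0=\omega-\omega_*\eta-\varepsilon\xi=0$ then meets $X$ in $n-2$ distinct real points and in a pair $z_0,\overline{z_0}$ with $z_0\in D_+$.

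Choose $k+2$ distinct real lines $\alpha_j=0$, $1\le j\le k+2$, through $[0:0:1]$ that avoid these real points. Each meets $X$ in $n$ distinct real points by (H1), and no two of them meet on $X$. Let $Z_0$ consist of
\begin{itemize}
\item all $n$ points of $X$ on each of the lines $\alpha_1,\dots,\alpha_{k+1}$,
\item $n-1$ points of $X$ on $\alpha_{k+2}$, and the $n-2$ real points of $X$ on $\alpha_0$,
\item further real points of $X$, up to a total of $n(n-1)/2$.
\end{itemize}
This is possible by \eqref{count}.

We claim that every complex form $g$ of degree $n-1+k$ that vanishes on $Z_0$ also vanishes at $z_0$. On the line $\alpha_1=0$ the form $g$ is a multiple of $P$, so $g\equiv\alpha_1g'$ modulo $P$. Repeating this gives $g\equiv\alpha_1\cdots\alpha_{k+1}g''$, where $g''$ has degree $n-2$ and vanishes at the chosen points on $\alpha_{k+2}$ and $\alpha_0$. Since $g''$ has $n-1$ zeros on $\alpha_{k+2}$, it is divisible by $\alpha_{k+2}$. The quotient has degree $n-3$ and $n-2$ zeros on $\alpha_0$, so it is divisible by $\alpha_0$. Hence $g(z_0)=0$.

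\emph{Step 3: perturbation.} A nonzero form of degree $n-2$ cannot vanish on an arc of $X(\R)$. Moving one point at a time, we can therefore approximate $Z_0$ by general sets $Z$. Let $U$ be a disc around $z_0$ with compact closure in $D_+$.

If $Z$ is close enough to $Z_0$, every complex form of degree $n-1+k$ that vanishes on $Z$ has a zero in $U$. Otherwise, take such forms without zeros in $U$ along a sequence $Z\to Z_0$, and normalize them in the finite-dimensional space of forms modulo $P$. A limit is nonzero modulo $P$, so it does not vanish identically on $U$. It vanishes on $Z_0$, hence at $z_0$. This contradicts Hurwitz's theorem.

Fix such a general $Z$ and the system from Step 1. For any law of order $k$ and any $\eta>0$, the polynomial $m_\eta(\eta\xi,\eta\omega)f(1,\xi,\omega)$ homogenizes to a form of degree $n-1+k$ that vanishes on $Z$. So it has a zero $[1:\xi:\omega]\in U$. Then
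\[
e^{i\eta(x_1+\xi x_2-\omega t)}f(1,\xi,\omega)
\]
is a growing mode with rate at least $\eta\min_{\overline U}\Im\omega$. This proves (i).

\subsection{The Upper Bound}
Since $X$ is smooth, $\omega I-A^*$ has corank one on $X$. Its action on rows gives an exact sequence
\[
0\to\mathcal O_{\PP^2}(-1)^n\to\mathcal O_{\PP^2}^n\to\mathcal F\to0,
\]
where $\mathcal F$ is the line bundle on $X$ dual to the bundle of eigenvectors $r$; see \cite{Be}. Because $H^1(\PP^2,\mathcal O(k-1))=0$, the sections of $\mathcal F(k)$ are the products $m\,r$, where $m$ is a row of forms of degree $k$.

The genus of $X$ is $g=(n-1)(n-2)/2$, and $\chi(\mathcal F)=n$. By Riemann--Roch and $4\le n\le2k+4$,
\[
d:=\deg\mathcal F(k)=\frac{n(n-1)}2+kn\ge n^2-\frac{5n}2\ge2g .
\]

Let $K\subset D_+$ be a closed disc. Choose a point $z_*\notin K$ and $2g$ loops in $X\setminus K$ that form a basis of $H_1(X,\mathbb Z)$. With $z_j$ running through the $j$-th loop,
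\[
(z_1,\dots,z_{2g})\mapsto\mathcal O\big(z_1+\dots+z_{2g}+(d-2g)z_*\big)
\]
maps a real $2g$-torus to the torus $\operatorname{Pic}^d(X)$. It induces an isomorphism on $H_1$, so it has degree $\pm1$ and is onto. Hence $\mathcal F(k)$ has a section without zeros in $K$.

Let $K$ exhaust $D_+$, normalize these sections and take a limit. By Hurwitz's theorem we obtain a section $m\,r$ without zeros in $D_+$. Use $m$ for $\eta>0$, the row with conjugate coefficients for $\eta<0$, and the incoming left eigenvector of $A_2$ for $\eta=0$. This law has no growing mode. \qed

\section{Application to a Variant of the Barotropic Euler Equations}\label{sec:app}
The zero control is always admissible in \cite{HT}. Without symmetry it can fail already for $n=3$, so the choice made in Section~\ref{sec:choose} matters. Take the linearized barotropic Euler equations with sound speed $1$ and mean flow $\bar v=(2,-\frac12)$, and couple the density to the vorticity:
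\[
(\partial_t+\bar v\cdot\nabla)\varrho+\operatorname{div}v+2(\partial_1v_2-\partial_2v_1)=0,\qquad(\partial_t+\bar v\cdot\nabla)v+\nabla\varrho=0 .
\]
The coupling does not change the characteristic polynomial. So (H1)--(H3) hold with $p=1$ and $\lambda_0=1$. At the wall $x_2=0$ the incoming characteristic variable is $q_-=\varrho-2v_1+v_2$, and $v_1$ is an outgoing one. With $\omega'=\omega-2\eta+\xi/2$, the acoustic modes are
\[
r=(\omega',\eta,\xi)^T,\qquad\omega'^2=\eta^2+\xi^2 .
\]

The mode $r=(5,4,3)^T$ has normal group velocity $\frac35-\frac12>0$. It spans $E$ at a regular real frequency, and it satisfies $q_-=0$. By Proposition~\ref{prop:ill}, neither $q_-=0$ nor any spatially uniform control $q_-=u(t)$ gives an $L^2$ estimate.

For $M_0=(1,0,1)$, on the other hand, $M_0r=\omega'+\xi$ vanishes on the conic only where $\eta=0$ and $\omega'=-\xi$. This point is outgoing, so $M_0$ is a Kreiss matrix. It corresponds to the feedback $q_-=-2v_1$. Together with a matrix $M_1$ from Proposition~\ref{prop:kreiss} and zero inflow, it brings every solution on the square to rest at time $1$.

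\section{Summary}
For planar systems with constant Jacobians on a square with non-characteristic walls, strict hyperbolicity and the LMI along the walls guarantee a stabilizing static linear local feedback exactly when $n\le3$. From four equations on, the characteristic polynomial no longer decides whether such a feedback exists. With one incoming characteristic and a smooth characteristic curve, the order that a translation invariant law needs in the worst case to exclude growing modes is about $n/2$. We have not closed the gap of one between our two bounds on this order. We have also not extended the positive result for $n\le3$ to curved boundaries or variable Jacobians.

\appendix
\section{Eigenstructure of the Example}\label{app}
Put
\[
D_N=\begin{pmatrix}\xi&\eta/N\\N\eta&-\xi\end{pmatrix},\qquad\text{so that}\quad D_N^2=D_1^2=(\eta^2+\xi^2)I .
\]
The pencil of \eqref{ex} is
\[
A^*(\eta,\xi)=3\eta I+\begin{pmatrix}3D_N&-2D_1\\D_1&0\end{pmatrix}.
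\]
With $\omega'=\omega-3\eta$, taking the Schur complement gives
\begin{align*}
P&=\det(\omega'^2I-3\omega'D_N+2D_1^2)=\det(\omega'I-D_N)\det(\omega'I-2D_N)\\
&=(\omega'^2-\eta^2-\xi^2)(\omega'^2-4\eta^2-4\xi^2).
\end{align*}
This is also the characteristic polynomial of the symmetric pencil $3\eta I+\operatorname{diag}(D_1,2D_1)$, to which \cite{HT} applies.

Let $\eta^2+\xi^2=s^2$ with $s\in\{1,\frac12\}$, and let $F=(s+\xi,N\eta)^T$. Then $D_NF=sF$, and hence
\[
3D_NF-2D_1^2F=(3s-2s^2)F=F .
\]
So $(F,D_1F)$ is an eigenvector of $A^*(\eta,\xi)$ with eigenvalue $1+3\eta$. It is the vector \eqref{rj}.

\end{document}
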